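# Maximizing Recursively Local-Global Functions: A Short Proof of the Subexponential Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a recursively local-global function from a product of $d$ finite sets, with $n$ elements in total, to a partially ordered set. Björklund and Sandberg showed that the Matoušek–Sharir–Welzl algorithm maximizes $f$ in expected time $2^{O(\sqrt{d\log(n/\sqrt d)}+\log n)}$, provided that values can be computed and compared in polynomial time. We give a short, self-contained proof. Each visited vertex is labeled by a set of coordinates, and in every call at most one choice of facet lets the second recursive call produce a given label. This replaces both the hidden dimension and the two-variable recurrence of earlier proofs. The same observation gives a short proof of Zwick's sharper exponent $O(\sqrt{d\log(en/d)})$, with a larger constant than his.

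## Contents

1. Introduction
2. Hyperstructures
3. Matoušek–Sharir–Welzl-Style Algorithm
4. Sharper Bounds
5. Conclusions

## 1 Introduction

We consider the problem of maximizing a function on a *hyperstructure*, a product of $d$ finite sets with $n$ elements altogether. The values may be partially ordered, but points that differ in a single coordinate must have comparable values. Such a function is *recursively local-global* (RLG) if, on every subproduct, each local maximum is a global one. The motivation comes from parity and simple stochastic games, where a point is a strategy and the function measures its quality.

Subexponential randomized pivoting was discovered for linear programming by Kalai [6] and by Matoušek, Sharir, and Welzl [8]. Ludwig [7] carried it over to binary games. The main result of Björklund and Sandberg [2] is that the algorithm of [8] maximizes any RLG-function in expected time

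$$2^{O(\sqrt{d\log(n/\sqrt d)}+\log n)},\tag{1}$$

if values can be computed and compared in polynomial time.

The earlier proofs known to us have two stages; see [5] for a review in the setting of linear programming. The first stage ranks the facets by the best value attainable without them, and shows that a *hidden dimension* drops by the rank of the chosen facet. Partial orders need an extra argument at this point [1, 2]. The second stage solves the resulting recurrence. On hypercubes it has one variable and a short solution, due to Gärtner [4]. In general it has two, and [2] takes the solution from [8], where it is found with generating functions. The closest recent work is by Zwick [9], on acyclic unique sink orientations of products. He derives a tighter recurrence from the same ranking and bounds it through a differential equation, improving the exponent to $O(\sqrt{d\log(n/d)})$ for $n\ge 2d$.

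Our proof needs neither stage. We give each visited vertex a *label*, which is a set of coordinates, and count one label at a time. For a fixed label only one facet can make the second recursive call matter, because each of two such facets would have to rank strictly above the other. The count then follows from $1+t\le e^t$, and the binomial theorem sums it over the labels. Ties and incomparable values require no separate treatment.

Two ingredients are borrowed. Comparing facets by the best value outside them is the idea of [6, 8]. Also, Friedmann, Hansen, and Zwick [3] read Gärtner's bound as a sum of $1/|S|!$ over subsets $S$, when analyzing a randomized counter for a lower bound. To our knowledge, the labeling of an arbitrary run and Lemma 3.5 are new.

Section 2 fixes the notation. Section 3 presents the algorithm and contains the entire proof of (1). Section 4, which is not needed for (1), derives the bound of [4] and the exponent of [9] from the same lemma.

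## 2 Hyperstructures

The following notions are those of [2].

**Definition 2.1 (Hyperstructure)** *A* hyperstructure *is a product $\mathcal P=\prod_{j=1}^d\mathcal P_j$ of finite nonempty sets. A* substructure *is a product $\mathcal Q=\prod_{j=1}^d\mathcal Q_j$ with $\emptyset\ne\mathcal Q_j\subseteq\mathcal P_j$. A* facet *of $\mathcal Q$ is a substructure $\{y\in\mathcal Q: y_j=a\}$ with $a\in\mathcal Q_j$; we say that it* fixes *coordinate $j$.* □

Elements of $\mathcal P$ are *vertices*, and vertices that differ in exactly one coordinate are *neighbors*. We write $n=\sum_j|\mathcal P_j|$, and assume that $\mathcal P$ has at least two vertices. For a substructure $\mathcal Q$, put

$$m_j(\mathcal Q)=|\mathcal Q_j|-1,\qquad m(\mathcal Q)=\sum_{j=1}^d m_j(\mathcal Q).$$

Each vertex of $\mathcal Q$ is avoided by exactly $m(\mathcal Q)$ facets, of which $m_j(\mathcal Q)$ fix coordinate $j$. In particular, $m(\mathcal P)=n-d$.

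Let $f$ map $\mathcal P$ to a partially ordered set. A vertex $v\in\mathcal Q$ is a *local maximum* on $\mathcal Q$ if $f(v)\ge f(y)$ for all its neighbors $y\in\mathcal Q$. It is a *global maximum* on $\mathcal Q$ if this holds for all $y\in\mathcal Q$.

**Definition 2.2 (Recursively Local-Global)** *The function $f$ is* RLG *if neighbors always have comparable values and, on each substructure, every local maximum is a global maximum.* □

From now on $f$ is a fixed RLG-function on $\mathcal P$. We write $H_m=1+\frac12+\dots+\frac1m$, with $H_0=0$.

## 3 Matoušek–Sharir–Welzl-Style Algorithm

In this section we prove the following result about Algorithm 1, which is Algorithm 2 of [2].

**Theorem 3.1** *For every RLG-function on $\mathcal P$ and every initial vertex, Algorithm 1 returns a global maximum, and the expected number of vertices it visits is at most $e^{2\sqrt{dH_{n-d}}}$. If values can be computed and compared in time polynomial in $n$, its expected running time is bounded by (1).*

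```
Algorithm 1: MSW-Style Optimization Algorithm
MSW(substructure Q, vertex v of Q)
(1)  if Q = {v} then return v
(2)  pick F uniformly among the m(Q) facets of Q that avoid v
(3)  v* ← MSW(Q \ F, v)
(4)  u ← the neighbor of v* in F
(5)  if f(u) > f(v*) then return MSW(F, u)
(6)  else return v*
```

We refer to the recursive calls on lines (3) and (5) as the *first* and *second subcall*. Both are made on substructures with $m\le m(\mathcal Q)-1$, so the algorithm terminates.

The vertices visited by a call form its *walk*. For a call that returns on line (1), the walk is the single vertex $v$. For any other call, it is the walk of the first subcall, followed by that of the second if there is one.

**Lemma 3.2** *The walk of* MSW$(\mathcal Q,v)$ *starts at $v$, stays in $\mathcal Q$, and has strictly increasing values. It ends at the returned vertex, which is a global maximum on $\mathcal Q$.*

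*Proof.* Use induction on $m(\mathcal Q)$; the case $m(\mathcal Q)=0$ is clear. The first subcall ends at a global maximum $v^*$ on $\mathcal Q\setminus F$. If $f(u)>f(v^*)$, the walk continues from $u$ up to a global maximum on $F$. This vertex is better than $v^*$, so it is a global maximum on $\mathcal Q$. Otherwise $f(u)\le f(v^*)$, by comparability. As $u$ is its only neighbor in $F$, the vertex $v^*$ is then a local, and hence global, maximum on $\mathcal Q$. □

Thus $f$ has a greatest value $w(\mathcal Q)$ on every substructure $\mathcal Q$, and line (3) always gives $f(v^*)=w(\mathcal Q\setminus F)$.

**How to Label the Walk.** Each call assigns a subset of $\{1,\dots,d\}$ to every vertex of its walk.

**Definition 3.3 (Label)** *A call that returns on line (1) gives $v$ the label $\emptyset$. Any other call takes over the labels assigned by its subcalls, and adds the coordinate fixed by $F$ to all labels from the second subcall.* □

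Labels have two immediate properties.

- **(a)** The first vertex of a walk is the only one with label $\emptyset$.
- **(b)** If $k$ belongs to some label, then coordinate $k$ is not constant along the walk.

For (b), note that $k$ is only ever added by a call whose step from $v^*$ to $u$ changes coordinate $k$, and that this step is part of the walk.

Suppose that $F$ fixes coordinate $j$. By (b), the second subcall does not use $j$ in its own labels. So it can contribute a vertex with label $S$ only if $j\in S$, and the vertices it contributes with label $S$ are exactly those that it labeled $S\setminus\{j\}$.

**Definition 3.4 (Productive Facet)** *Fix $\mathcal Q$, $v$, and a set $S$ of coordinates. A facet $F$ is $S$-productive if, in some execution of* MSW$(\mathcal Q,v)$ *that begins by picking $F$, the second subcall is made and contributes a vertex with label $S$.* □

**Lemma 3.5** *For given $\mathcal Q$, $v$, and $S$, at most one facet is $S$-productive.*

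*Proof.* Suppose that two different facets $F$ and $G$ are $S$-productive, and let $j,k\in S$ be the coordinates they fix. Take an execution showing that $F$ is $S$-productive, and let $W$ be the walk of its second subcall. By Lemma 3.2, $W$ lies in $F$ and all its values exceed $f(v^*)=w(\mathcal Q\setminus F)$.

Some vertex of $W$ lies outside $G$. If $k=j$, this holds because $F$ and $G$ are disjoint. If $k\neq j$, then $k$ belongs to the label $S\setminus\{j\}$ assigned by the second subcall. By (b), coordinate $k$ then varies along $W$, whereas it is constant on $G$.

It follows that $w(\mathcal Q\setminus G)>w(\mathcal Q\setminus F)$. Exchanging $F$ and $G$ gives the opposite strict inequality, a contradiction. □

**Analysis.** Let $X_S(\mathcal Q,v)$ be the expected number of vertices that MSW$(\mathcal Q,v)$ labels $S$.

**Lemma 3.6** *For all $\mathcal Q$, $v$, $S$ and every real $x>0$, we have $X_S(\mathcal Q,v)\le x^{-|S|}e^{xH_m}$, where $m=m(\mathcal Q)$.*

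*Proof.* Use induction on $m$. If $S=\emptyset$ or $m=0$, the claim follows from (a). Otherwise, the first subcall contributes at most $x^{-|S|}e^{xH_{m-1}}$ in expectation.

The second subcall contributes nothing unless the chosen facet $F$ is $S$-productive, which by Lemma 3.5 has probability at most $1/m$. In that case $F$ fixes some $j\in S$. Conditioned on everything before the second subcall, its expected contribution, if it is made, is $X_{S\setminus\{j\}}(F,u)\le x^{1-|S|}e^{xH_{m-1}}$. Hence

$$X_S(\mathcal Q,v)\le x^{-|S|}e^{xH_{m-1}}\Bigl(1+\frac xm\Bigr)\le x^{-|S|}e^{xH_m}.\qquad\square$$

*Proof of Theorem 3.1.* Correctness is Lemma 3.2. Put $m=n-d$ and $x=\sqrt{d/H_m}$. Summing Lemma 3.6 over all labels, the expected number of visited vertices is at most

$$\sum_{S\subseteq\{1,\dots,d\}}x^{-|S|}e^{xH_m}=\Bigl(1+\frac1x\Bigr)^{d}e^{xH_m}\le e^{d/x+xH_m}=e^{2\sqrt{dH_m}}.$$

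The visited vertices correspond to the leaves of the recursion tree, whose depth is at most $m$. So there are at most $m+1\le n$ calls per visited vertex, and each takes polynomial time apart from its subcalls. Finally, $H_m=O(\log n)$, and $\log n\le2\log(n/\sqrt d)$ because $d\le n$. This gives (1). □

## 4 Sharper Bounds

Lemma 3.6 uses only the total number of facets. A better estimate results if we keep track of just the coordinates in the label. For a real $\lambda\ge1$, put

$$B_S(\mathcal Q)=\frac1{|S|!}\prod_{j\in S}\lambda\, m_j(\mathcal Q)^{1/\lambda}.$$

**Lemma 4.1** *For all $\mathcal Q$, $v$, and $S$, we have $X_S(\mathcal Q,v)\le B_S(\mathcal Q)$.*

*Proof.* Use induction on $m=m(\mathcal Q)$, and abbreviate $m_j=m_j(\mathcal Q)$, $B=B_S(\mathcal Q)$, and $r=|S|$. If $S=\emptyset$, both sides are $1$ by (a). If $m_j=0$ for some $j\in S$, both sides are $0$ by (b). These cases cover $m=0$. Assume that neither applies.

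If $F$ fixes a coordinate outside $S$, then $B_S(\mathcal Q\setminus F)=B$. If $F$ is one of the $m_j$ choices that fix $j\in S$, Bernoulli's inequality gives

$$B_S(\mathcal Q\setminus F)=B\Bigl(1-\frac1{m_j}\Bigr)^{1/\lambda}\le B-\frac{B}{\lambda m_j}.$$

Averaging over the $m$ choices, the first subcall contributes at most $B-rB/(\lambda m)$ in expectation.

By Lemma 3.5, the chosen facet is $S$-productive with probability at most $1/m$. It then fixes some $j\in S$, and the expected contribution of the second subcall is at most

$$B_{S\setminus\{j\}}(F)=\frac{rB}{\lambda m_j^{1/\lambda}}\le\frac{rB}{\lambda}.$$

The total is therefore at most $B-rB/(\lambda m)+rB/(\lambda m)=B$. □

**Theorem 4.2** *For every RLG-function on $\mathcal P$ and every initial vertex, the expected number of vertices visited by Algorithm 1 is at most*

$$\min\Bigl\{e^{2\sqrt{n-d}},\ e^{2\sqrt{e\,d\ln(en/d)}}\Bigr\}.$$

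*Proof.* Let $A=\lambda\sum_j m_j(\mathcal P)^{1/\lambda}$. In the expansion of $A^r$, each product of $r$ distinct summands occurs $r!$ times, so $\sum_{|S|=r}B_S(\mathcal P)\le A^r/(r!)^2$. We finish with the estimate used for hypercubes in [4]:

$$\sum_S X_S(\mathcal P,v)\le\sum_{r\ge0}\frac{A^r}{(r!)^2}\le\Bigl(\sum_{r\ge0}\frac{A^{r/2}}{r!}\Bigr)^2=e^{2\sqrt A}.$$

For $\lambda=1$ we have $A=n-d$. For $\lambda=\ln(en/d)$, concavity of $t\mapsto t^{1/\lambda}$ gives $A\le\lambda d\,(n/d)^{1/\lambda}\le e\lambda d$. □

On the hypercube, Lemma 4.1 with $\lambda=1$ says that each label $S$ occurs at most $1/|S|!$ times in expectation. Summing gives Gärtner's bound $\sum_r\binom dr/r!\le e^{2\sqrt d}$ for Ludwig's algorithm.

For acyclic unique sink orientations, the first bound of Theorem 4.2 and the order of the second exponent are due to Zwick [9]. His version of the algorithm makes the second subcall on all of $\mathcal Q$. His analysis is sharper than ours in the constant: as $n/d$ grows, it has $2$ where we have $2\sqrt e$.

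Two further methods are treated in [2]. A Kalai-style algorithm takes time $2^{O((\log n)\sqrt{d/\log d})}$, and a reduction to abstract optimization problems gives $e^{(2+o(1))\sqrt n}$ for totally ordered values. We do not reanalyze these methods. Algorithm 1 already meets both running times, by Theorems 3.1 and 4.2 respectively, since $n\ge d$.

## 5 Conclusions

We proved the subexponential bound for RLG-functions from one combinatorial fact: in each call, a given label can reach the walk through the second subcall for at most one choice of facet. One induction on top of this fact yields the theorem of [2], and a slightly finer one yields the exponent of [9]. The labels rely on each facet belonging to a fixed coordinate, so the argument as given applies to hyperstructures and not to general LP-type problems.
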